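# RANDOM RESTARTS THAT REMOVE A FEW LARGE HESSIAN EIGENVALUES OF A CONVEX FUNCTION IN LINEAR STORAGE

Claude

*Autonomous unpublished manuscript*

The conjugate gradient method keeps only a few vectors, and on a convex quadratic it is hardly delayed by a few large eigenvalues. We show that both properties can be obtained for non-quadratic convex functions, at a cost that is polynomial in the number of large eigenvalues. Suppose that at every point all but $m$ eigenvalues of the Hessian are at most $L$. The eigenvectors may vary, and nondifferentiable limits of such functions are allowed. If the number of variables $n$ exceeds $(m+1)^2$ by a polylogarithmic factor, then a randomized restart algorithm that stores $O(n)$ real numbers reaches accuracy $\epsilon$ in an expected $\tilde O\big((m+1)^{3/2}\sqrt{LR^2/\epsilon}+m+1\big)$ function and gradient evaluations. Here $R$ bounds the distance to a solution, arithmetic is exact, and $\tilde O$ hides logarithms of $n$, $R/\epsilon$ and a bound on the gradients. With the storage of $K\le m+1$ vectors the leading term is divided by $\sqrt K$. For $K=m+1$ it matches, up to logarithms, a lower bound that holds in high dimension for all randomized methods.

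## 1. The problem of a few large eigenvalues

We wish to minimize a convex function $F$ of $n$ variables when only a few vectors of length $n$ can be kept. An evaluation at $x$ supplies $F(x)$ and a subgradient $g(x)$, which is the same whenever $x$ is repeated. Norms are Euclidean, and eigenvalues $\lambda_1,\lambda_2,\ldots$ are numbered in decreasing order. We are given a starting point $x_1$ and a number $R$ such that $\|x_1-x_*\|\le R$ for some minimizer $x_*$. We write $F_*=F(x_*)$.

Suppose that $F$ is quadratic and that all but $m$ eigenvalues of its Hessian are at most $L$. Then the conjugate gradient method reaches accuracy $\epsilon$ in $O(m+1+\sqrt{LR^2/\epsilon})$ iterations, however large the other eigenvalues are. Luenberger [14] applies this kind of behaviour to penalty functions. Powell [20] names it as one of the situations that an automatic restart procedure should exploit for general functions, without giving up the small storage. We ask whether any method with a few vectors can have a global guarantee of this kind when $F$ is not quadratic.

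Let $\mathcal F(m,L)$ consist of the twice continuously differentiable convex functions that satisfy

$$\lambda_{m+1}(\nabla^2F(x))\le L\quad\text{for all }x\in\mathbb R^n, \tag{1.1}$$

together with their finite pointwise limits. For example, let $f_0,\ldots,f_m$ be twice continuously differentiable and convex, with $\nabla^2f_i\preceq L_iI$. Let $\phi$ be convex and nondecreasing in each argument, and suppose that $L_0+\sum_i w_iL_i\le L$ for every subgradient $w$ of $\phi$. Then

$$F=f_0+\phi(f_1,\ldots,f_m) \tag{1.2}$$

belongs to $\mathcal F(m,L)$. Indeed, after $\phi$ is mollified, the Hessian is a matrix of norm at most $L$ plus one of rank at most $m$. Thus the class includes maxima of $m$ smooth functions and exact penalty functions for $m$ convex inequalities. It also includes $f_0(x)+\phi(Bx)$, where $B$ has $m$ rows and $\phi$ is any convex function. The algorithm sees only $F$ and $g$.

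Earlier methods provide one of the two desired properties, or need more structure. The accelerated gradient and subgradient methods [17, 16] store $O(n)$ numbers, but their bounds are polynomial in the largest eigenvalue or in the Lipschitz constant. The method of Kelner et al. [8] needs $F$ to split over orthogonal subspaces, and its cost is exponential in the number of scales. Liu et al. [12] treat quadratics and functions with a Lipschitz Hessian by storing leading eigenvectors. For piecewise smooth functions, Zhang and Sra [26] and Lin and Zhang [11] obtain smooth rates by keeping as many gradients as there are pieces. Gladin [7] gives a cutting plane method that builds a subspace as it proceeds. For unrestricted convex functions, a nearly linear number of evaluations is known to require superlinear storage [15, 3, 4].

Put $\Delta_1=R\|g(x_1)\|$, which is an upper bound on $F(x_1)-F_*$, and let $0<\epsilon<\Delta_1$. We assume that the subgradients on the set $\{F\le F(x_1)+\Delta_1\}$ have norm at most $G$, and we define

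$$\Lambda=\log(nGR/\epsilon). \tag{1.3}$$

By adding dummy variables we may suppose that $n\ge4$ is a power of two.

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $F\in\mathcal F(m,L)$, let $1\le K\le m+1$, and let $Kn\ge c(m+1)^2\Lambda^5$. Then the algorithm of Section 4, with suitable values of its two integer parameters, stores $O(Kn)$ numbers. With probability one it returns a point $a$ such that $F(a)-F_*\le\epsilon$, and the expected number of evaluations is*

$$O\left(\Lambda^{7/2}(m+1)\sqrt{\frac{m+1}{K}\cdot\frac{LR^2}{\epsilon}}+(m+1)\Lambda^2\right). \tag{1.4}$$

The main case is $K=1$. To our knowledge it is the first bound for this class, in linear storage, that is polynomial in $m$ and polylogarithmic in the size of the $m$ exceptional terms. Section 6 shows that, in high dimension, no method can improve on order $m\sqrt{LR^2/\epsilon}$, whatever its storage.

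Storage means the real numbers that are carried from one evaluation to the next, and arithmetic is exact. The algorithm also solves subproblems in $O((m+1)\Lambda)$ variables. We treat these as exactly solvable, and we do not count their work space. The algorithm is not a conjugate gradient method, and we have not tested it numerically.

The construction is suggested by Section 3 of [20], where gradients are multiplied by a matrix $P$ that is fixed between restarts. Powell shows that a certain singular $P$ can lead to a point at which $Pg=0$ but $g\ne0$, and he asks for other choices that need little storage. We use a *random* singular $P$, which is drawn afresh at each restart. The vectors $Pg$ are then cheap to store. Sections 2 and 3 show that condition (1.1) makes Powell's difficulty improbable. Section 4 states the algorithm, and Section 5 proves Theorem 1.

Several ingredients are borrowed. Retaining one direction across a restart goes back to Beale [1], and our outer iteration follows the accelerated level methods of Lan [9]. The inner iteration is a Gaussian form of the centre of gravity method [10]. Gaussian widths are used to analyse sketches of explicit convex programs in [19]. Recovering a full vector from the multipliers of a sketched problem occurs in [25], and sketching reduces the effect of leading eigenvalues of linear systems in [5].

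## 2. The gradients near a point

In this section and the next we fix $F\in\mathcal F(m,L)$, a point $a$ and a number $h>0$. A *minorant* is an affine function $\ell\le F$. If its slope is $p$, we call

$$D=F(a)-\ell(a)\ge0\qquad\text{and}\qquad q=\frac{h}{h+D}\,p \tag{2.1}$$

its *error* and its *scaled slope*. We prove two bounds on the set of all scaled slopes.

Let $\Pi$ be the orthogonal projection onto the vectors that are orthogonal to $g(a)$. The function $\tilde F(x)=F(a+\Pi x)-F(a)$ belongs to $\mathcal F(m,L)$, and $\tilde F\ge\tilde F(0)=0$. The set

$$C=\{q:\ \tilde F(x)\ge q^{\mathrm T}x-h\ \text{ for all }x\} \tag{2.2}$$

is convex, contains the origin, and is orthogonal to $g(a)$. A minorant gives the inequality $\tilde F(x)\ge(\Pi p)^{\mathrm T}x-D$. By averaging it with $\tilde F\ge0$ we find that $\Pi q\in C$ for every scaled slope $q$.

Let $\tilde F_\nu\to\tilde F$ be twice continuously differentiable convex functions that satisfy (1.1). For $\alpha>0$ we use the envelope

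$$\Phi(x)=\min_z\{\tilde F(z)+\tfrac12\alpha\|x-z\|^2\}, \tag{2.3}$$

and the corresponding envelopes $\Phi_\nu$ of $\tilde F_\nu$. They are convex and differentiable, and $\Phi_\nu\to\Phi$ pointwise [21, Chapter 7], so their gradients converge too. The implicit function theorem gives

$$\nabla^2\Phi_\nu(x)=\alpha H(H+\alpha I)^{-1}, \tag{2.4}$$

where $H$ is the Hessian of $\tilde F_\nu$ at the minimizing $z$.

The Gaussian width of a bounded set $Y$ is $\omega(Y)=\mathbb E\sup_{q\in Y}\zeta^{\mathrm T}q$, where $\zeta$ is a standard normal vector. The first lemma says that, in this sense, $C$ is no larger than a ball of radius about $\sqrt{Lh}$ plus a subspace of dimension $m$.

**Lemma 1.** *For every $t>0$,*

$$\omega(\{q\in C:\|q\|\le t\})\le\sqrt{3(nLh+mt^2)}. \tag{2.5}$$

**Proof.** Take $\alpha=t^2/h$. By (2.4) the Laplacian of $\Phi_\nu$ is at most $nL+m\alpha$ everywhere. Gaussian integration by parts gives, for $\sigma>0$,

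$$\mathbb E\,\Phi_\nu(\sigma\zeta)-\Phi_\nu(0)=\int_0^\sigma s\,\mathbb E\operatorname{tr}\nabla^2\Phi_\nu(s\zeta)\,ds\le\tfrac12\sigma^2(nL+m\alpha).$$

We apply Fatou's lemma to the nonnegative functions $\Phi_\nu(x)-\Phi_\nu(0)-\nabla\Phi_\nu(0)^{\mathrm T}x$. Since $\Phi(0)=0$, the same upper bound holds for $\mathbb E\,\Phi(\sigma\zeta)$.

If $q\in C$ and $\|q\|\le t$, then (2.2) and (2.3) imply

$$\Phi(x)\ge q^{\mathrm T}x-h-\|q\|^2/(2\alpha)\ge q^{\mathrm T}x-\tfrac32h.$$

Hence the width is at most $3h/(2\sigma)+\frac12\sigma(nL+m\alpha)$. Minimizing over $\sigma$ gives (2.5). ∎

For a positive semidefinite matrix $M$, let $T_j(M)$ be the sum of its eigenvalues after the first $j$. This is the least value of $\operatorname{tr}(\Gamma M)$ over orthogonal projections $\Gamma$ whose null space has dimension at most $j$. It follows that $T_j$ is monotone in $M$, and that

$$T_{i+j}(M+M')\le T_i(M)+T_j(M'),\qquad T_{j+1}(M)\le T_j(\Pi M\Pi). \tag{2.6}$$

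**Lemma 2.** *Any $k$ scaled slopes $q_1,\ldots,q_k$ satisfy*

$$T_{2m+1}\Big(\sum_{s=1}^kq_sq_s^{\mathrm T}\Big)\le32k^2Lh. \tag{2.7}$$

**Proof.** Let $Q$ have the columns $\Pi q_s\in C$. By (2.6) it is enough to bound $T_{2m}(QQ^{\mathrm T})$. For $\alpha>0$ define

$$\psi(q)=\max_z\{q^{\mathrm T}z-\tilde F(z)-\tfrac12\alpha\|z\|^2\}=\|q\|^2/(2\alpha)-\Phi(q/\alpha),$$

and define $\psi_\nu$ similarly. Then $0\le\psi\le h$ on $C$, and $\psi_\nu\to\psi$ uniformly on compact sets by convexity. Equation (2.4) gives $\nabla^2\psi_\nu=(H+\alpha I)^{-1}$. At most $m$ eigenvalues of this matrix are less than $1/(L+\alpha)$, so

$$\operatorname{tr}(\nabla^2\psi_\nu\,M)\ge T_m(M)/(L+\alpha)\quad\text{for all }M\succeq0. \tag{2.8}$$

Let $U$ be uniform on $[-1,1]^k$, and put $X_\theta=Q(\mathbf 1+\theta U)/(2k)$ for $0\le\theta\le1$. The coefficients of the columns lie in $[0,1/k]$, so $X_\theta\in C$. For each component of $U$ we have the identity $\mathbb E[U_s\varphi(U_s)]=\mathbb E[\frac12(1-U_s^2)\varphi'(U_s)]$. Therefore, with $W=\operatorname{diag}(\frac12(1-U_s^2))$,

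$$\frac{d}{d\theta}\mathbb E\,\psi_\nu(X_\theta)=\frac{\theta}{4k^2}\,\mathbb E\operatorname{tr}\big(\nabla^2\psi_\nu(X_\theta)\,QWQ^{\mathrm T}\big)\ge\frac{\theta\,\mathbb E\,T_m(QWQ^{\mathrm T})}{4k^2(L+\alpha)}. \tag{2.9}$$

Form $W'$ from the numbers $1-|U_s|$ in the same way that $W$ is formed from $U_s$. The two matrices have the same distribution, and $W+W'\succeq\frac12I$. Hence (2.6) gives

$$2\,\mathbb E\,T_m(QWQ^{\mathrm T})\ge\tfrac12T_{2m}(QQ^{\mathrm T}).$$

We integrate (2.9) over $[0,1]$ and let $\nu\to\infty$, obtaining $h\ge T_{2m}(QQ^{\mathrm T})/(32k^2(L+\alpha))$. The result follows when $\alpha\to0$. ∎

## 3. The choice of $P$

Let $d\le n$. We take $P=A^{\mathrm T}A$, where $A$ is the random $d\times n$ matrix

$$A=\sqrt{n/d}\;E\,\mathcal H\,\Sigma. \tag{3.1}$$

Here $\Sigma$ is diagonal with independent random signs, $\mathcal H$ is the orthogonal Walsh–Hadamard matrix, and $E$ selects $d$ rows independently and uniformly. Thus $A$ is described by $n$ signs and $d$ indices, and a product with $A$ or $A^{\mathrm T}$ takes $O(n\log n)$ operations. We put

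$$\beta=(n/d)(\log n)^4. \tag{3.2}$$

We need the following case of a theorem of Oymak, Recht and Soltanolkotabi [18, Theorem 3.3]. There is an absolute constant $c_0$ such that, if $Y\subset\mathbb R^n$ has $\sup_{q\in Y}\|q\|=t>0$, and if

$$d\ge c_0(\log n)^4\max\{1,\ \omega(Y)^2/t^2\}, \tag{3.3}$$

then, with probability at least $15/16$,

$$\big|\,\|Aq\|^2-\|q\|^2\big|\le\tfrac12t^2\quad\text{for all }q\in Y. \tag{3.4}$$

**Lemma 3.** *There is an absolute constant $c_1$ with the following property. Let $c_1(m+1)(\log n)^4\le d\le n$, and let $t>0$ satisfy $t^2\ge c_1\beta Lh$. Then, with probability at least $7/8$, we have $\|A\|^2\le c_1\beta$, and every minorant, with slope $p$ and error $D$, satisfies*

$$\|p\|\le\max\{\sqrt2\,\|Ap\|,\ t(h+D)/h\}. \tag{3.5}$$

**Proof.** The set $\hat C=C+\mathbb Rg(a)$ is convex and contains the origin and all scaled slopes. Let $Y=\{q\in\hat C:\|q\|\le t\}$. Since $C$ is orthogonal to $g(a)$, Lemma 1 gives $\omega(Y)\le t+\sqrt{3(nLh+mt^2)}$. Hence

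$$\omega(Y)^2/t^2\le6(m+1)+6nLh/t^2\le12d/(c_1(\log n)^4).$$

If no scaled slope has norm greater than $t$, then (3.5) is immediate. Otherwise $Y$ has radius $t$, and (3.3) holds provided that $c_1\ge12c_0$. Suppose that (3.4) holds, and let $q$ be a scaled slope with $\|q\|>t$. Then $tq/\|q\|\in Y$, so $\|Aq\|^2\ge\frac12\|q\|^2$. This proves (3.5).

Finally, $\|A\|^2$ is $n/d$ times the greatest number of times that one row is selected. The probability that this number is at least $j$ is at most $n\binom djn^{-j}\le n/j!$. This is below $1/16$ for some $j=O(\log n)$. ∎

The event in Lemma 3 covers all minorants at once. This is essential, because the minorants that the algorithm finds depend on $A$.

## 4. The new algorithm

The algorithm is given $x_1$, $R$, $\epsilon$ and two integers $k\ge1$ and $d\le n$. It does not use $m$, $L$ or $G$. The calculation is divided into stages, and each stage is divided into cycles by restarts. Initially $a=x_1$ and $\Delta=\Delta_1$.

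A **stage** begins with a point $a$ and a bound $\Delta\ge F(a)-F_*$. We set

$$f=F(a)-\tfrac34\Delta,\qquad v=x_1,\qquad V=0,\qquad N=2, \tag{4.1}$$

and we perform cycles, which may alter $a$, $v$ and $V$. Whenever $34N$ cycles have been made with the current value of $N$, that value is doubled. The stage ends as soon as

$$F(a)\le f+\tfrac12\Delta\qquad\text{or}\qquad V>R^2. \tag{4.2}$$

Then $\Delta$ is replaced by $\frac34\Delta$. If now $\Delta\le\epsilon$ we return $a$, and otherwise we begin another stage.

A **cycle** draws a new matrix (3.1) and sets

$$h=\Delta/(4N),\qquad\rho=R/\sqrt N,\qquad\sigma^2=5\rho^2/k. \tag{4.3}$$

Let $\gamma$ be the normal distribution $\mathcal N(0,\sigma^2I)$ on $\mathbb R^d$, and let $\Omega_0=\mathbb R^d$. For $s=1,\ldots,k$ the cycle takes the following steps.

**Step 1.** Let $\xi_s$ be the centroid of $\Omega_{s-1}$ with respect to $\gamma$. Put

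$$u_s=v+A^{\mathrm T}\xi_s,\qquad z_s=a+(u_s-a)/N, \tag{4.4}$$

and evaluate $F(z_s)$ and $g_s=g(z_s)$.

**Step 2.** If $F(z_s)\le F(a)-h$, replace $a$ by $z_s$ and restart.

**Step 3.** Let $\ell_s(x)=F(z_s)+g_s^{\mathrm T}(x-z_s)$, and let $D_s=F(a)-\ell_s(a)$. Store $\xi_s$, $\ell_s(v)$ and

$$y_s=Ag_s,\qquad r_s=\tfrac14N(h+D_s), \tag{4.5}$$

and discard $g_s$. Put $\Omega_s=\{\xi\in\Omega_{s-1}:y_s^{\mathrm T}(\xi-\xi_s)\le0\}$.

**Step 4.** Test whether there are weights $w_1,\ldots,w_s\ge0$, with sum one, such that

$$\sum_iw_i(\ell_i(v)-f-r_i)>\rho\,\Big\|\sum_iw_iy_i\Big\|. \tag{4.6}$$

If there are, evaluate the gradients at $z_1,\ldots,z_s$ again, one at a time, and accumulate $p=\sum w_ig_i$. With $\ell=\sum w_i\ell_i$ and $\delta=(\ell(v)-f)/\|p\|$, replace $v$ by $v-\delta p/\|p\|$, add $\delta^2$ to $V$, and restart. If $p=0$, set $V=\infty$ instead.

If no restart has occurred after $k$ repetitions, we restart with $a$, $v$ and $V$ unchanged. Thus a cycle uses at most $2k$ evaluations.

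By symmetry $\xi_s$ lies in the span of $y_1,\ldots,y_{s-1}$. Hence $z_s-a$ is a combination of the retained direction $v-a$ and the vectors $Pg_i$, $i<s$. The centroid and the test (4.6) can be calculated from the inner products $y_i^{\mathrm T}y_j$ and $O(k)$ other numbers, so they are problems in at most $k$ variables. The long vectors that must be kept are $x_1,a,v,z_s,g_s,p$ and the signs of $\Sigma$. The total storage is therefore

$$7n+(2k+1)d+O(k^2). \tag{4.7}$$

The bound $\Delta$ is valid whatever the random choices are. This is clear if a stage ends by the first condition in (4.2). For the second condition, suppose that $F_*\le f$. Step 4 projects $v$ onto the half-space $\{\ell\le f\}$, which contains $x_*$, so it reduces $\|v-x_*\|^2$ by at least $\delta^2$. Hence $V\le R^2$ throughout the stage. Consequently $V>R^2$ implies $F_*>f$, and then $F(a)-F_*<\frac34\Delta$.

## 5. The number of evaluations

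We use two standard facts about Gaussian measures. First, any half-space whose boundary passes through the centroid of a log-concave distribution has probability at least $1/e$ [13]. Second, the probability that a centred Gaussian vector lies in an intersection of symmetric slabs is at least the product of the probabilities of the slabs [22].

**Lemma 4.** *There is an absolute constant $c_2$ with the following property. Let $F\in\mathcal F(m,L)$, and suppose that*

$$k\ge c_2(m+1)\Lambda,\qquad c_2(m+1)(\log n)^4\le d\le n. \tag{5.1}$$

*Consider a cycle in which $N^2\ge c_2\beta LR^2/\Delta$. Conditionally on the past, with probability at least $7/8$, it restarts either at Step 2, or at Step 4 with $\delta>\rho/4$.*

**Proof.** We apply Lemma 3 with $t=Nh/\rho$. This is permitted if $c_2\ge4c_1$, because $t^2=hN^2\Delta/(4R^2)$. We assume that the event of that lemma occurs, so the remainder of the proof is deterministic.

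Suppose that the cycle restarts at Step 4. The minorant $\ell$ has error $D=\sum w_iD_i$. Put $r=\sum w_ir_i=\frac14N(h+D)$. Then (3.5) reads $\|p\|\le\max\{\sqrt2\|Ap\|,4r/\rho\}$, and (4.6) gives

$$\ell(v)-f>r+\rho\|Ap\|\ge\tfrac14\rho\|p\|.$$

Thus $\delta>\rho/4$, where we regard $\delta$ as infinite if $p=0$.

It remains to show that the cycle cannot complete $k$ repetitions without a restart. Suppose that it does. We derive a contradiction by estimating $\gamma(\Omega_k)$ from above and from below.

The stage has not ended, so $F(a)>f+\frac12\Delta$. Also $F(z_s)>F(a)-h$ and $Nh=\frac14\Delta$. Since $u_s=a+N(z_s-a)$, we find

$$\ell_s(u_s)=F(a)-D_s+N\big(F(z_s)-F(a)+D_s\big)>f+Nh+(N-1)D_s\ge f+2r_s. \tag{5.2}$$

In particular $y_s\ne0$, for otherwise $\ell_s(v)=\ell_s(u_s)$ and the test (4.6) would hold with $w_s=1$. Each cut therefore removes at least a fraction $1/e$ of the measure, so

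$$\gamma(\Omega_k)\le(1-1/e)^k. \tag{5.3}$$

The test fails when $s=k$. By the minimax theorem there is a vector $\xi_*$, with $\|\xi_*\|\le\rho$, such that $\ell_s(v+A^{\mathrm T}\xi_*)\le f+r_s$ for all $s$. Subtracting this from (5.2) gives $y_s^{\mathrm T}(\xi_s-\xi_*)\ge r_s$. Hence $\Omega_k$ contains $\xi_*+Z$, where

$$Z=\{\xi:\ |y_s^{\mathrm T}\xi|\le r_s,\ s=1,\ldots,k\}.$$

Because $Z$ is symmetric,

$$\gamma(\xi_*+Z)=e^{-\|\xi_*\|^2/(2\sigma^2)}\int_Z\cosh(\xi_*^{\mathrm T}\xi/\sigma^2)\,d\gamma\ge e^{-k/10}\gamma(Z). \tag{5.4}$$

Put $b_s=\sigma y_s/r_s$ and $S=\sum b_sb_s^{\mathrm T}$, and let $\gamma'$ be the distribution $\mathcal N(0,\sigma^2(I+4S)^{-1})$. The density of $\gamma$ is everywhere at least $\det(I+4S)^{-1/2}$ times that of $\gamma'$. Under $\gamma'$ the variance of $y_s^{\mathrm T}\xi/r_s$ is $b_s^{\mathrm T}(I+4S)^{-1}b_s\le\frac14$. Thus each of the slabs that define $Z$ has $\gamma'$-probability greater than $0.95$, and so

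$$\gamma(Z)\ge0.95^k\det(I+4S)^{-1/2}. \tag{5.5}$$

Since $\log\big(0.95/(1-1/e)\big)>0.4$, inequalities (5.3)–(5.5) imply

$$\log\det(I+4S)\ge0.6k. \tag{5.6}$$

We now bound this determinant from above. Let $q_s$ be the scaled slope of $\ell_s$, so that $b_s=16\sigma Aq_s/\Delta$. Since $F(a)\le F(x_1)$ and $h\le\Delta_1$, the definition of $G$ shows that $F\le F(a)+h$ on the ball of radius $h/G$ about $a$. The same inequality holds for $\ell_s$. Therefore $\|g_s\|h/G\le h+D_s$, which means that $\|q_s\|\le G$. Using $\|A\|^2\le\operatorname{tr}A^{\mathrm T}A=n$, $\rho^2\le\frac12R^2$ and $\Delta>\epsilon$, we obtain

$$\operatorname{tr}S\le640\,n(GR/\epsilon)^2,\qquad\text{and hence}\qquad\log(1+4\operatorname{tr}S)\le10\Lambda.$$

Further, $\lambda_j(AMA^{\mathrm T})\le\|A\|^2\lambda_j(M)$ for all $M\succeq0$. Lemma 2 and (4.3) therefore give

$$T_{2m+1}(S)\le\frac{256\sigma^2\|A\|^2}{\Delta^2}\cdot32k^2Lh=10240\,k\,\frac{\|A\|^2LR^2}{N^2\Delta}\le10240\,\frac{c_1}{c_2}\,k.$$

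It follows that

$$\log\det(I+4S)\le(2m+1)\log(1+4\operatorname{tr}S)+4T_{2m+1}(S)\le\frac{20+40960c_1}{c_2}\,k.$$

This contradicts (5.6) if $c_2$ is sufficiently large. ∎

**Theorem 2.** *Let $F\in\mathcal F(m,L)$ and let (5.1) hold. Then, with probability one, the algorithm returns a point with $F(a)-F_*\le\epsilon$. The expected number of evaluations is*

$$O\big(k\sqrt{\beta LR^2/\epsilon}+k\Lambda\big). \tag{5.7}$$

**Proof.** Consider one stage. Let $N_0\ge2$ be the least power of two that satisfies $N_0^2\ge c_2\beta LR^2/\Delta$. Fewer than $34N_0$ cycles are made with $N<N_0$.

Now fix $N\ge N_0$, and call a cycle exceptional if it has neither of the outcomes in Lemma 4. The stage ends after $N$ restarts at Step 2, because $Nh=\frac14\Delta$. It also ends after $16N$ restarts with $\delta>\rho/4$, because $N\rho^2=R^2$. Thus it can survive $34N$ cycles only if more than $17N$ of them are exceptional. The expected number of exceptional cycles is at most $34N/8$. By Markov's inequality, the conditional probability that $N$ is doubled again is at most $\frac14$.

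The expected number of cycles in the stage is therefore at most

$$34N_0\Big(1+\sum_{j\ge0}2^j4^{-j}\Big)=O\big(1+\sqrt{\beta LR^2/\Delta}\big). \tag{5.8}$$

The values of $\Delta$ decrease geometrically from $\Delta_1\le GR$, and they exceed $\epsilon$, so there are $O(\Lambda)$ stages. Summing (5.8) and multiplying by $2k$ gives (5.7). The accuracy of the result was established in Section 4. ∎

**Proof of Theorem 1.** Take $k=\lceil c_2(m+1)\Lambda\rceil$ and $d=\lfloor Kn/k\rfloor$. Then $d\le n$, because $K\le m+1\le k$. If $c$ is large enough, the hypothesis on $Kn$ and the inequality $\Lambda\ge\log n$ give both (5.1) and $k^2\le Kn$. Thus the storage (4.7) is $O(Kn)$. Moreover $\beta\le2(k/K)\Lambda^4$, so (5.7) implies (1.4). ∎

For given $k$ and $d$, Theorem 2 applies to every pair $(m,L)$ that satisfies its hypotheses, so the algorithm achieves the best of these bounds automatically. A small change gives a bound with only logarithmic dependence on $\epsilon$.

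**Corollary.** *Suppose in addition that $F(x)-F_*\ge\frac12\mu\operatorname{dist}(x,\arg\min F)^2$ for a known $\mu>0$, and take $R=2\|g(x_1)\|/\mu$. Let each stage begin with $v=a$, and let it use $\sqrt{2\Delta/\mu}$ in place of $R$. Then, under the hypotheses and with the storage of Theorem 1, the expected number of evaluations is*

$$O\left(\Lambda^{9/2}(m+1)\sqrt{\frac{m+1}{K}\cdot\frac L\mu}+(m+1)\Lambda^2\right). \tag{5.9}$$

**Proof.** Convexity and the growth condition show that some minimizer is within distance $R$ of $x_1$. At the start of each stage some minimizer is within distance $\sqrt{2\Delta/\mu}\le R$ of $a$. Thus the preceding arguments apply with this radius, and (5.8) becomes $O(1+\sqrt{\beta L/\mu})$ for each of the $O(\Lambda)$ stages. ∎

## 6. A lower bound

For quadratics the number $m$ is added to $\sqrt{LR^2/\epsilon}$, whereas in (1.4) it multiplies this term. We show that a product is unavoidable. The function below is a smoothed version of the maximum used by Nemirovski and Yudin [16]. It is hidden by a random rotation, as in [23, 6].

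**Theorem 3.** *Let $m\ge3$, $J\ge1$ and $L,R>0$, and let $n\ge c_3J^2(m^4+J^3)$, where $c_3$ is an absolute constant. For every randomized method that starts at the origin, there is a function $F\in\mathcal F(m,L)$, with a minimizer of norm $R$, that has the following property. With probability at least $\frac12$, each of the first $J$ points evaluated satisfies*

$$F(z)-F_*\ge\frac{m^2LR^2}{20000\,J^2}. \tag{6.1}$$

**Proof.** The ratio $(F-F_*)/(LR^2)$ is unchanged by scaling $F$ and $x$. We may therefore choose

$$l=\lfloor(m-1)/2\rfloor\ge m/4,\qquad L=56/l^2,\qquad B=10J,\qquad R=B\sqrt J.$$

Let $\eta_0$ solve $\eta_0'=-(\eta_0/l+l\eta_0^3)$ with $\eta_0(0)=1$. Its integral over $[0,\infty)$ is $\arctan l<2$. Let $\tau$ be a smooth function such that $\tau=0$ on $(-\infty,1]$, $0\le\tau'\le1$, and $\tau'=1$ on $[2,\infty)$. Put $\eta(t)=\eta_0(\tau(t))$ and $\chi(t)=\int_0^t(1-\eta)$. Then $\chi$ vanishes on $(-\infty,1]$, and

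$$\chi'=1-\eta\in[0,1),\qquad0\le\chi''\le\eta/l+l\eta^3,\qquad t-4\le\chi(t)\le\max(t,0). \tag{6.2}$$

Let $e_1,\ldots,e_J$ be a uniformly random orthonormal system. Write $x^{(j)}=e_j^{\mathrm T}x$, and let $x^{(0)}$ be the constant $-B$. Define

$$\varphi_J=x^{(J)},\qquad\varphi_j=x^{(j)}+\chi(\varphi_{j+1}-x^{(j)})\quad(j=J-1,\ldots,0),$$

$$F(x)=\max\{\varphi_0(x),\ \tfrac12L(\|x\|^2-R^2)-B\}. \tag{6.3}$$

At a tie we let $g$ be the gradient of the second term. We have $F\ge-B$, with equality at the point $-B\sum e_j$, whose norm is $R$.

First we show that $F\in\mathcal F(m,L)$. Fix $x$, and put $t_j=\varphi_{j+1}-x^{(j)}$, $\pi_j=\prod_{i<j}\chi'(t_i)$ and $w_j=\pi_j\eta(t_j)=\pi_j-\pi_{j+1}$. The chain rule gives

$$\nabla^2\varphi_0=\sum_{j=0}^{J-1}\pi_j\chi''(t_j)\,\nabla t_j\nabla t_j^{\mathrm T}.$$

Here $\|\nabla t_j\|^2\le2$, because $\nabla\varphi_{j+1}$ is a convex combination of $e_{j+1},\ldots,e_J$. We omit the terms with $\pi_j=0$, and for the others we put $\theta_j=w_j\pi_j^{-2/3}$. Then

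$$\sum w_j\le1,\qquad\sum\theta_j\le\int_0^1s^{-2/3}\,ds=3,\qquad\pi_j\chi''(t_j)\le w_j/l+l\theta_j^3.$$

At most $l$ indices have $\theta_j>3/l$. The other terms of the Hessian have total trace at most $2(1/l+27/l)=56/l$. Hence $\lambda_{2l+1}(\nabla^2\varphi_0)\le56/l^2=L$.

Now replace the maximum in (6.3) by $\nu^{-1}\log(e^{\nu(\cdot)}+e^{\nu(\cdot)})$. The Hessian becomes a convex combination of $\nabla^2\varphi_0$ and $LI$, plus a positive semidefinite matrix of rank at most one. Since $2l+1\le m$, it satisfies (1.1). Letting $\nu\to\infty$ shows that $F\in\mathcal F(m,L)$.

Next let $F_s$ be defined like $F$, except that the recursion begins from $\varphi_s=x^{(s)}$. It depends only on $e_1,\ldots,e_s$. By (6.2) the first term of the maximum is at most $\|x\|$. There is a radius $R'=O(m^2+J^{3/2})$ outside which the second term exceeds $\|x\|$, so there $F_s=F>0$. Also, if $|x^{(j)}|<\frac12$ for all $j\ge s$, then $\varphi_s=x^{(s)}$ near $x$. In both cases $F_s$ and $F$ give the same evaluation.

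Run the method with its $s$th evaluation, at the point $z_s$ say, answered by $F_s$. Then $z_s$ depends only on $e_1,\ldots,e_{s-1}$ and on the random choices of the method. For $j\ge s$, Chebyshev's inequality gives

$$\Pr\{\|z_s\|\le R'\text{ and }|e_j^{\mathrm T}z_s|\ge\tfrac12\}\le4R'^2/(n-J).$$

If $c_3$ is large enough, then with probability at least $\frac12$ none of these at most $J^2$ events occurs. The run is then also a run on $F$. Moreover, for each $s$, either $F(z_s)>0$ or

$$F(z_s)\ge e_J^{\mathrm T}z_s-4J\ge-5J.$$

Hence $F(z_s)-F_*\ge5J=l^2LR^2/(1120J^2)$, which implies (6.1). By averaging, some fixed choice of $e_1,\ldots,e_J$ has the stated property. ∎

In this example $G$ is bounded by a polynomial in $m$ and $J$, and $n$ may be chosen to be such a polynomial too. Then $\Lambda=O(\log(mJ))$. Thus, for $m\ge3$ and $\epsilon\le LR^2$, the bound (1.4) is best possible up to logarithms when $K=m+1$. In linear storage it is within a factor $\sqrt{m+1}$ of the best possible, again up to logarithms. We do not know whether this last factor is necessary. The question is a high-dimensional counterpart of the storage problem posed in [24].
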